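# Local Solutions of ICA with Gaussian or Cauchy-Type Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local minima of the mutual information of $WS$ over invertible matrices $W$, where the source vector $S$ has finite entropy and a finite logarithmic moment. A theorem of Le Trung Kien says that all of them separate the sources when $S$ consists of one smooth non-Gaussian source of finite variance and one independent Gaussian source. We prove that every local minimum has independent outputs in any dimension, provided the sources are independent and all but at most one are Gaussian or of *Cauchy type*. This class contains the stable laws of index at most one. We then let several sources be unrestricted. If a $k$-dimensional vector is mixed with independent Gaussian sources, at most $k(k+1)/2$ outputs of a local minimum are non-Gaussian, and this bound is sharp. A source of Cauchy type that is independent of the others is recovered exactly at every local minimum. For every source with tails $o(1/x)$, that property fails in a suitable mixture of large dimension.

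*AMS 2000 Subject Classifications.* Primary 62B10; Secondary 62H25, 94A17, 60E07.

*Keywords and phrases.* Independent Component Analysis, mutual information, local minimum, entropy power, stable law.

## 1. Introduction

Independent Component Analysis (ICA) tries to undo an unknown linear mixing by making the outputs as independent as possible. With mutual information as the criterion, the global minima are well understood: for independent sources they recover every non-Gaussian source [1, 2]. Algorithms search locally, however, so one also needs to know what the local minima recover.

Kien [12] considered two independent sources. One is Gaussian, and the other is any non-Gaussian variable with a continuously differentiable density and finite variance. His theorem states that the separating pair is the only local minimum. Its notable feature is that the shape of one source is unrestricted.

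This paper examines how far that feature extends. Assuming throughout that the sources have finite entropy and a finite logarithmic moment, we prove three results.

1. One unrestricted source may be mixed with any number of sources that are Gaussian or of Cauchy type (defined in Section 2). If all the sources are independent, every local minimum is global.
2. If an unrestricted vector in $\mathbb R^k$ is mixed with independent Gaussian sources, a local minimum has at most $k(k+1)/2$ non-Gaussian outputs. The bound is sharp, even for vectors with i.i.d. coordinates.
3. A source of Cauchy type, independent of the others, is recovered at every local minimum, whatever their number and joint law. No source $C$ with $\mathbb P(|C|>x)=o(1/x)$ has this property.

Earlier work shows that some restriction is necessary. Pham and Vrins [16] and Vrins, Pham and Verleysen [18] exhibited mixing local minima of entropy criteria for multimodal sources. Forré [7] gives a recent account of stability for the likelihood criterion, including stable non-separating equilibria. Positive results usually constrain all the sources, as in the work on strongly sub- and super-Gaussian laws [14] and the entropy concavity theorem for Gaussian scale mixtures [6]. Apart from [12], we know of no result that controls all local minima of the exact mutual information while leaving the shape of a source unrestricted.

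Several of our tools are borrowed. Lemma 1 is a strict form of Costa's concavity of entropy power [3]. Lemma 2 is a strict form of the submodularity of the entropy of sums [11, 13]. Lemma 4 adapts the multimodal construction of [18]. The count $k(k+1)/2$ comes from an extreme-point argument of the kind used by Davies [5] for quantum measurements and by Pataki [15] for semidefinite programs.

Section 2 sets up the problem and states the theorems. Section 3 contains four lemmas, Section 4 proves the theorems, and Section 5 discusses what remains open.

## 2. Information and ICA Problem

**Information.** We call a random vector $S$ *regular* if it has a density $f$, if $\mathbb E\log(1+|S|)<\infty$, and if its entropy $H(S)=-\int f\log f$ is finite. A bounded density with a finite logarithmic moment is enough. The entropy of a discrete variable is written $H_d$.

The mutual information $I(Y)$ of $Y=(Y_1,\dots,Y_n)$ is the relative entropy of its law with respect to the product of its marginals. For a pair of random vectors we write $I(A;B)$. We use the standard identities in [4]. We also use that relative entropy, and hence mutual information, is lower semicontinuous under convergence in law [17].

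A variable with a density and a finite logarithmic moment has entropy less than $+\infty$, by comparison with the Cauchy density. If $S$ is regular, $W$ is invertible and $Y=WS$, then $H(S)+\log|\det W|\le\sum_iH(Y_i)$. Hence every nonzero linear form of $S$ is regular, and

$$I(WS)=\sum_{i=1}^nH(Y_i)-\log|\det W|-H(S).\tag{1}$$

If $\xi$ is a regular variable and $A$ is independent of it with a finite logarithmic moment, then $\xi+A$ is regular and

$$I(A;\xi+A)=H(\xi+A)-H(\xi)\ge0.\tag{2}$$

**ICA Problem.** The observations are an invertible linear image of the source vector $S$, so ICA amounts to the problem

$$\min_{W\in GL_n(\mathbb R)}I(WS).$$

A *local solution* for $S$ is a local minimizer of this problem, not necessarily strict. Its *outputs* are the coordinates $Y_i$ of $WS$. Multiplying rows of $W$ by nonzero numbers preserves $I(WS)$ and maps local solutions to local solutions. We say that $W$ *extracts* a source if one output is a nonzero multiple of that source and its coefficient in every other output is zero.

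When $S$ is split into blocks of sizes $k$ and $m$, with $n=k+m$, we write $W=[U\,|\,T]$. The rows of $W$ are $w_i=(u_i,t_i)$ with $u_i\in\mathbb R^k$ and $t_i\in\mathbb R^m$. In matrix products these vectors are columns. Distances between matrices are Euclidean.

**Main Result.** We say that a variable is of *Cauchy type* if it is infinitely divisible, has no Gaussian component, and has a nonzero Lévy measure of the form

$$\frac{\ell(x)}{x^2}\,dx,\qquad \ell\ge0\text{ concave on }(-\infty,0)\text{ and on }(0,\infty).$$

Constant $\ell$ gives the Cauchy law. The choice $\ell(x)=c_\pm|x|^{1-\alpha}$ gives all stable laws of index $\alpha\le1$, with any skewness. The class is closed under independent sums.

It also contains the Student laws with $\nu\le1$ degrees of freedom. By [8, 10], the density proportional to $(1+x^2)^{-(\nu+1)/2}$ is infinitely divisible without Gaussian component, with

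$$\ell(x)=|x|\int_0^\infty e^{-|x|y}b(y)\,dy,\qquad b(y)=\frac{2}{\pi^2y\,\big(J_{\nu/2}^2(y)+Y_{\nu/2}^2(y)\big)},$$

where $J_{\nu/2}$ and $Y_{\nu/2}$ are Bessel functions. For $\nu\le1$ the function $b$ is nonincreasing [19, §13.74]. So $\ell(x)=b(\infty)+\int_0^\infty(1-e^{-|x|y})\,(-db(y))$ is concave on each half-line.

**Theorem 1.** *Let $S_1,\dots,S_n$ be independent regular variables. Suppose that each of them, with at most one exception, is Gaussian or of Cauchy type. Then every local solution $W$ satisfies $I(WS)=0$ and extracts every non-Gaussian source.*

The theorem of [12] is the case of two sources, one of them Gaussian. Finite entropy is implicit there, since the proof subtracts the joint entropy. Theorem 1 follows from the next two theorems, which allow many unrestricted sources.

**Theorem 2.** *Let $S=(X,N)$, where $X\in\mathbb R^k$ is regular and $N\in\mathbb R^m$ is a standard Gaussian vector independent of $X$. The coordinates of $X$ may be dependent, and either block may be empty.*

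*(a) At every local solution, the matrices $u_iu_i^{\mathsf T}$ belonging to the non-Gaussian outputs are linearly independent. In particular, at most $k(k+1)/2$ outputs are non-Gaussian. Moreover, if $u_i=0$, then $t_i\cdot t_j=0$ for all $j\ne i$, so $Y_i$ is independent of the vector of the other outputs.*

*(b) Conversely, let $k\ge1$ and $\varepsilon>0$. Let $W^0$ be an orthogonal matrix for which the matrices $u_i^0(u_i^0)^{\mathsf T}$ with $u_i^0\neq0$ are linearly independent. Then there are i.i.d. non-Gaussian $X_1,\dots,X_k$, each a finite mixture of Gaussians, for which some local solution lies within $\varepsilon$ of $W^0$.*

*(c) For all $k\ge1$ and $m\ge0$, there are such i.i.d. sources and a local solution with exactly $\min\{k+m,\ k(k+1)/2\}$ non-Gaussian outputs. For all $k\ge2$ and $m\ge0$, there are such sources and a local solution with $I(WS)>0$.*

By (c), Theorem 1 cannot allow two exceptions.

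**Theorem 3.** *Let $C$ be a regular variable, and consider $S=(X,C)$ with $X\in\mathbb R^{n-1}$ regular and independent of $C$.*

*(a) If $C$ is of Cauchy type, then for every $n$ and every such $X$, every local solution extracts $C$.*

*(b) Suppose that $\mathbb P(|C|>x)=o(1/x)$ as $x\to\infty$, and let $r$ be a positive integer. For all sufficiently large $n$ there are i.i.d. $X_1,\dots,X_{n-1}$, with a smooth bounded density and finite variance, and a local solution at which $C$ occurs in more than $r$ outputs and no output is a multiple of $C$.*

The Cauchy law has tails of exact order $1/x$, so $o(1/x)$ cannot be replaced by $O(1/x)$ in (b). For the two classical families, the two parts cover all cases.

**Corollary.** *A nondegenerate stable source of index $\alpha$ is extracted at every local solution, for every independent regular $X$ of any dimension, if and only if $\alpha\le1$. A Student source has this property if and only if it has at most one degree of freedom.*

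## 3. Lemmas

The first lemma provides the concavity needed for Gaussian sources.

**Lemma 1.** *Let $\xi$ be a regular non-Gaussian variable and $Z$ an independent standard Gaussian variable. Then*

$$\Phi(p,q)=H(\sqrt p\,\xi+\sqrt q\,Z)$$

*is smooth and strictly concave on $(0,\infty)^2$, and $\partial_q\Phi>0$.*

*Proof.* For $\gamma>0$ put $\iota(\gamma)=I(\xi;\sqrt\gamma\,\xi+Z)$, which is finite by (2), and $M_\gamma=\operatorname{Var}(\xi\mid\sqrt\gamma\,\xi+Z)$. By [9, Propositions 7 and 9, Corollary 1], which require no moments of $\xi$, the function $\iota$ is smooth on $(0,\infty)$ and

$$\iota'(\gamma)=\tfrac12\mathbb EM_\gamma,\qquad \iota''(\gamma)=-\tfrac12\mathbb EM_\gamma^2 .$$

Thus $\Psi=e^{2\iota}$ satisfies $\Psi''=-\Psi\operatorname{Var}(M_\gamma)$.

Let $f$ be the smooth positive density of $\sqrt\gamma\,\xi+Z$. Differentiating the convolution twice shows that $\gamma M_\gamma=1+(\log f)''(y)$ when the observed value is $y$. If $M_\gamma$ were almost surely constant, $f$ would be Gaussian. Dividing characteristic functions would then show that $\xi$ is Gaussian. Hence $\Psi''<0$.

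Now $2\Phi=\log(2\pi e)+\log\Theta$, where $\Theta(p,q)=q\Psi(p/q)$. The second derivative of $\Theta$ in the direction $(a,b)$ is

$$q^{-1}\Psi''(p/q)\,(a-bp/q)^2 .$$

So the second derivative of $\log\Theta$ is negative in every direction not proportional to $(p,q)$. In the direction $(p,q)$ it equals $-1$, by homogeneity. This proves strict concavity.

Finally, $\Phi$ is concave in $q$ and $\Phi\ge\frac12\log(2\pi eq)\to\infty$ as $q\to\infty$. Therefore $\partial_q\Phi>0$. $\square$

The next two lemmas provide the corresponding concavity for sources of Cauchy type.

**Lemma 2.** *Let $\xi,A,B$ be independent variables with $\xi$ regular. Suppose that $A$ and $B$ have finite logarithmic moments and supports of positive Lebesgue measure. Then*

$$H(\xi+A+B)+H(\xi)<H(\xi+A)+H(\xi+B).$$

*Proof.* Put $Y=\xi+A+B$. By (2) and the chain rule, the right side minus the left side equals

$$I(A;Y\mid B)-I(A;Y)=I(A;B\mid Y)\ge0 .$$

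Suppose that it vanishes, and let $f$ be the density of $\xi$. The triple $(A,B,Y)$ has density $f(y-a-b)$ with respect to $P_A\otimes P_B\otimes dy$. By conditional independence, this density is almost everywhere a function of $(y,a)$ times a function of $(y,b)$. Hence

$$f(y-a-b)\,f(y-a'-b')=f(y-a-b')\,f(y-a'-b)$$

almost everywhere with respect to $P_A^{\otimes2}\otimes P_B^{\otimes2}\otimes dy$.

Define $\Gamma(z)=\int\sqrt{f(y)f(y+z)}\,dy$. This function is continuous because $\sqrt f\in L^2$. Taking square roots above and integrating in $y$ gives

$$\Gamma\big((a-a')+(b-b')\big)=\Gamma\big((a-a')-(b-b')\big).$$

By continuity, this holds for all $a,a'$ in the support of $A$ and all $b,b'$ in the support of $B$.

By Steinhaus' theorem, the difference set of a set of positive measure contains a neighbourhood of $0$. We may therefore take $a-a'=b-b'=z\ne0$, which gives $\Gamma(2z)=\Gamma(0)=1$. Equality in the Cauchy–Schwarz inequality makes $f$ periodic with period $2z$. This is impossible for a probability density. $\square$

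**Lemma 3.** *Let $C$ be regular and of Cauchy type, and let $\xi$ be a variable independent of $C$.*

1. *If $\xi$ is regular or zero, then $\phi(t)=H(\xi+tC)$ satisfies $\phi(t-d)+\phi(t+d)<2\phi(t)$ for $0<d<t$.*
2. *If $\xi$ is regular, then $H(s\xi+C)<H(\xi+C)$ for $0<s<1$.*

*Proof.* For $t>0$ the Lévy density of $tC$ is $\lambda_t(x)=t\,\ell(x/t)/x^2$. For fixed $x\neq0$ it is concave in $t$, being the perspective of a concave function. It is also nonnegative on $(0,\infty)$, hence nondecreasing in $t$.

For $t'>t$, the difference $\lambda_{t'}-\lambda_t$ is not almost everywhere zero. Otherwise the tail $\int_{|x|>y}\lambda_t$ would be invariant under $y\mapsto yt'/t$, and so would vanish identically.

An infinitely divisible variable with Lévy density $\lambda_{t'}-\lambda_t$ therefore has a nontrivial compound Poisson summand with absolutely continuous jumps. Its law has a nonzero absolutely continuous part, so its support has positive measure.

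All auxiliary variables below are infinitely divisible without Gaussian component, and independent of each other and of $(\xi,C)$. Each is, in law, an independent summand of a multiple of $C$, so it has a finite logarithmic moment. We ignore additive constants, which do not affect entropy.

For the first claim, let $A$ and $A'$ have Lévy density $\lambda_{t+d}-\lambda_t$. Let $B$ have Lévy density $2\lambda_t-\lambda_{t+d}-\lambda_{t-d}\ge0$, and put $\zeta=\xi+(t-d)C+B$. Adding Lévy densities gives

$$\phi(t)=H(\zeta+A)=H(\zeta+A'),\qquad \phi(t+d)=H(\zeta+A+A').$$

Also $\phi(t-d)\le H(\zeta)$ by (2). Lemma 2, applied to $\zeta,A,A'$, proves the claim.

For the second claim, let $A$ have Lévy density $\lambda_{1/s}-\lambda_1$, so that $C+A$ has the law of $C/s$. Lemma 2, applied to $C,\xi,A$, gives

$$H(\xi+C/s)-H(C/s)<H(\xi+C)-H(C).$$

By scaling, the left side equals $H(s\xi+C)-H(C)$. $\square$

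The last lemma constructs local solutions. It turns a minimum over $T$, with $U$ held fixed, into a local minimum over all matrices. The idea of fixing a row's direction by coincidences among well-separated modes comes from [18, Lemmas 2 and 3].

**Lemma 4.** *Let $Z\in\mathbb R^k$ and $G\in\mathbb R^m$ be independent regular vectors, and put $S^0=(Z,G)$. Fix an $n\times k$ matrix $U^0$. Let $\mathcal T$ be the set of $T$ such that $[U^0|T]$ is invertible and $|t_i|=1$ whenever $u_i^0=0$. Put*

$$g(T)=I\big([U^0|T]\,S^0\big).$$

*Let $\mathcal K\subset\mathcal T$ be compact and nonempty. Suppose that the set $\mathcal K^*$ of minimizers of $g$ on $\mathcal K$ lies in the interior of $\mathcal K$ relative to $\mathcal T$.*

*Then for every $\varepsilon>0$ there are $R>0$ and a vector $L$, independent of $S^0$, with i.i.d. nonconstant finite-valued coordinates, such that $S^R=(Z+RL,G)$ has a local solution within $\varepsilon$ of $[U^0|T]$ for some $T\in\mathcal K^*$.*

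*Proof.* For each $i$ choose a basis of $(u_i^0)^\perp$, which is all of $\mathbb R^k$ if $u_i^0=0$. Let $\mathcal A$ be a finite set containing $0$, $1$ and all coordinates of these basis vectors. Let $L$ be uniform on $\mathcal A^k$, and define

$$\Lambda(U)=\sum_iH_d(u_i\cdot L),\qquad \mathcal U_\delta=\{U:\ u_i-u_i^0\perp u_i^0,\ |u_i-u_i^0|\le\delta\ \text{ for all }i\}.$$

For small $\delta$ and $U\in\mathcal U_\delta$, the partition of $\mathcal A^k$ into level sets of $x\mapsto u_i\cdot x$ refines the partition given by $u_i^0$. If $u_i\ne u_i^0$, some chosen basis vector $x$ has $u_i\cdot x\ne0=u_i^0\cdot x$. Then $u_i$ distinguishes $x$ from $0$ while $u_i^0$ does not, so the refinement is strict. There are only finitely many partitions. Hence there is $\eta>0$, valid for all small $\delta$, such that

$$\Lambda(U)\ge\Lambda(U^0)+\eta\qquad\text{for }U\in\mathcal U_\delta\setminus\{U^0\}.\tag{3}$$

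Write $F_R(W)=I(WS^R)$ and $g^*=\min_{\mathcal K}g$. By compactness and lower semicontinuity, we can fix $\delta>0$ so small that every matrix in

$$\mathcal D=\{[U|T]:U\in\mathcal U_\delta,\ T\in\mathcal K\}$$

is invertible and satisfies $F_0>g^*-\eta$. Let $W_R$ minimize $F_R$ on the compact set $\mathcal D$. Choose $R_j\to\infty$ such that $W_{R_j}$ converges, say to $[U^\infty|T^\infty]$.

By (1) and (2),

$$F_R(W)=F_0(W)+\sum_iI\big(L;\ u_i\cdot L+R^{-1}w_i\cdot S^0\big)+H(S^0)-H(S^R).$$

The sum is at most $\Lambda(U)$, by data processing. Along $W_{R_j}$ its lower limit is at least $\Lambda(U^\infty)$, by lower semicontinuity. Comparing $W_{R_j}$ with $[U^0|T]$ for a fixed $T\in\mathcal K^*$ therefore gives

$$F_0([U^\infty|T^\infty])+\Lambda(U^\infty)\le g^*+\Lambda(U^0).$$

By (3) and the choice of $\delta$, this forces $U^\infty=U^0$, and then $T^\infty\in\mathcal K^*$.

For large $j$, the matrix $W_{R_j}$ is thus interior to $\mathcal D$ relative to the set defined by the row normalizations

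$$u_i\cdot u_i^0=|u_i^0|^2\ \text{ if }u_i^0\ne0,\qquad |t_i|=1\ \text{ if }u_i^0=0 .$$

Every matrix near $W_{R_j}$ can be normalized in this way by multiplying its rows by factors close to $1$, and this does not change $F_{R_j}$. So $W_{R_j}$ is a local solution. $\square$

## 4. Proof of the Theorems

**Proof of Theorem 2(a).** Let $W$ be a local solution. Put $P=\{i:t_i=0\}$ and $Q=\{i:t_i\ne0\}$. Only rows in $Q$ will be moved, which is why $X$ need not be smooth.

*Step 1: reduction to an orthogonal matrix.* The vectors $u_i$, $i\in P$, are linearly independent. Let the columns of a matrix $B$ form a basis of their orthogonal complement in $\mathbb R^k$, and put $v_i=B^{\mathsf T}u_i$. Let $V$ and $T_Q$ have rows $v_i$ and $t_i$, $i\in Q$. The matrix $[V|T_Q]$ is square. Completing the columns of $B$ to a basis of $\mathbb R^k$ puts $W$ in block triangular form, so

$$|\det W|=\kappa\,\big|\det[V|T_Q]\big|,\tag{4}$$

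where $\kappa>0$ depends only on $B$ and the rows in $P$.

For $i\in Q$ let $\Phi_i(p,q)=H(\sqrt p\,u_i\cdot X+\sqrt q\,Z)$, with $Z$ an independent standard Gaussian variable. Then $H(Y_i)=\Phi_i(1,|t_i|^2)$. If $Y_i$ is non-Gaussian, so is $u_i\cdot X$, and Lemma 1 applies. If $Y_i$ is Gaussian, then $u_i\cdot X$ is Gaussian or zero, with variance $\sigma_i^2\ge0$, and $\Phi_i=\frac12\log\big(2\pi e(p\sigma_i^2+q)\big)$. In both cases

$$d_i=2\,\partial_q\Phi_i(1,|t_i|^2)>0 .$$

Let $D=\operatorname{diag}(d_i)$. The gradient of (1) with respect to $T_Q$ vanishes. By (4), this says that $DT_Q$ consists of the last $m$ columns of the inverse transpose of $[V|T_Q]$. Equivalently,

$$V^{\mathsf T}DT_Q=0,\qquad T_Q^{\mathsf T}DT_Q=\mathrm{Id}.$$

Multiply row $i\in Q$ of $W$ by $\sqrt{d_i}$. Then, with the new $V$, replace $B$ by $B(V^{\mathsf T}V)^{-1/2}$. These operations affect neither local minimality nor the conclusions to be proved. We may therefore assume that $[V|T_Q]$ is orthogonal, and we redefine $\Phi_i$ for the rescaled rows.

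If $u_i=0$, then $i\in Q$ and $v_i=0$. Orthogonality of the rows gives $t_i\cdot t_j=0$ for $j\in Q\setminus\{i\}$, and this is trivial for $j\in P$. This proves the last assertion of (a).

*Step 2: a strictly concave path.* Let $Q'$ be the set of $i\in Q$ with $Y_i$ non-Gaussian. Suppose that

$$\sum_{i\in Q'}c_i\,v_iv_i^{\mathsf T}=0\tag{5}$$

with the $c_i$ not all zero. Put $c_i=0$ for $i\in Q\setminus Q'$. For small $|s|$, let $V(s)$ have rows $\sqrt{1+sc_i}\;v_i$. By (5), its columns are orthonormal. Define

$$\Pi(s)=\mathrm{Id}-V(s)V(s)^{\mathsf T},\qquad T(s)=\Pi(s)T_Q\big(T_Q^{\mathsf T}\Pi(s)T_Q\big)^{-1/2}.$$

Then $T(s)$ is continuous near $0$, $T(0)=T_Q$, and $[V(s)|T(s)]$ is orthogonal. Its rows have unit length, so

$$|t_i(s)|^2=|t_i|^2-sc_i|v_i|^2 .$$

Let $W(s)$ have rows $(\sqrt{1+sc_i}\,u_i,\ t_i(s))$ for $i\in Q$, and the same rows as $W$ for $i\in P$. By (4), $|\det W(s)|$ is constant. Hence

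$$I(W(s)S)=\text{const}+\sum_{i:\,c_i\ne0}\Phi_i\big(1+sc_i,\ |t_i|^2-sc_i|v_i|^2\big).$$

By Lemma 1 this is strictly concave in $s$, so it has no local minimum at $s=0$. This contradiction shows that (5) has only the trivial solution.

*Step 3: conclusion.* Suppose that $\sum_{i\in P\cup Q'}c_iu_iu_i^{\mathsf T}=0$. Multiplying by $B^{\mathsf T}$ on the left and by $B$ on the right gives (5), so $c_i=0$ on $Q'$. The remaining coefficients vanish because the $u_i$, $i\in P$, are linearly independent. Every non-Gaussian output has its index in $P\cup Q'$, and the space of symmetric $k\times k$ matrices has dimension $k(k+1)/2$. $\square$

**Proof of Theorem 2(b).** Write $W^0=[U^0|T^0]$. We apply Lemma 4 with $Z$ standard Gaussian and $G=N$. Here $g\ge0$, with equality exactly when the rows of $[U^0|T]$ are mutually orthogonal.

Suppose that $g(T)=0$, and let $\rho_i$ be the row lengths. Dividing the rows by their lengths gives an orthogonal matrix, so

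$$\sum_i\rho_i^{-2}u_i^0(u_i^0)^{\mathsf T}=\mathrm{Id}=\sum_iu_i^0(u_i^0)^{\mathsf T}.$$

Linear independence gives $\rho_i=1$ when $u_i^0\ne0$. The definition of $\mathcal T$ gives $\rho_i=1$ for the other rows. Thus the zero set of $g$ is the compact set $\{T^0O:\ O\text{ orthogonal}\}$.

Take for $\mathcal K$ a compact neighbourhood of this set in $\mathcal T$. Lemma 4 gives a local solution within $\varepsilon$ of some $[U^0|T^0O]$, for $X=Z+RL$. The isometry $[U|T]\mapsto[U|TO^{\mathsf T}]$ preserves the law of the outputs, so it moves this solution to one within $\varepsilon$ of $W^0$.

The coordinates of $X$ are i.i.d. finite Gaussian mixtures. For $u\ne0$ the variable $u\cdot L$ is finite-valued and nonconstant, so $u\cdot X$ is non-Gaussian. $\square$

**Proof of Theorem 2(c).** Let $r=\min\{k+m,\ k(k+1)/2\}$. Let $z_1,\dots,z_r$ consist of the standard basis vectors $e_1,\dots,e_k$ and $r-k$ distinct vectors $e_a+e_b$ with $a<b$. The matrices $z_iz_i^{\mathsf T}$ are linearly independent. Put

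$$u_i^0=\Big(\sum_jz_jz_j^{\mathsf T}\Big)^{-1/2}z_i\quad(i\le r),\qquad u_i^0=0\quad(i>r).$$

The columns of $U^0$ are orthonormal, so $U^0$ extends to an orthogonal matrix $W^0$ satisfying the hypothesis of (b). For small $\varepsilon$, the resulting local solution has $u_i\ne0$ for $i\le r$. It has at least $r$ non-Gaussian outputs, and by (a) exactly $r$.

For the second statement, let $W^0$ rotate the first two coordinates by $\pi/4$ and fix the others. At a nearby local solution given by (b), the source $X_1$ occurs in two outputs. The Darmois–Skitovich theorem (see [2]) says that if two linear forms in independent variables are independent, every variable occurring in both is Gaussian. Hence $I(WS)>0$. $\square$

**Proof of Theorem 3(a).** Here the $t_i$ are scalars. Let $W$ be a local solution, with its rows rescaled so that each $t_i$ is $0$ or $1$.

Suppose that $t_i=t_j=1$ for some $i\ne j$. The determinant is linear in the last column. So there is $(c_i,c_j)\ne(0,0)$ such that replacing $t_i,t_j$ by $1+sc_i,\ 1+sc_j$ leaves it unchanged. Call the new matrix $W(s)$. By (1) and the first part of Lemma 3,

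$$I(W(s)S)+I(W(-s)S)<2I(WS)$$

for all small $s\ne0$. This contradicts local minimality.

Thus exactly one $t_i$ is nonzero. Expansion along the last column shows that $\det W$ does not depend on the corresponding $u_i$. If $u_i\ne0$, replacing it by $su_i$ with $0<s<1$ strictly decreases (1), by the second part of Lemma 3. Hence $u_i=0$, and $W$ extracts $C$. $\square$

**Proof of Theorem 3(b).** Let $Z_1,\dots,Z_{n-1}$ be i.i.d., independent of $C$, with density proportional to $e^{-\psi}$, where $\psi(x)=2\log(1+x^2)$. We apply Lemma 4 with $G=C$ and

$$u_i^0=e_i-e_{i-1}\in\mathbb R^{n-1},\qquad 1\le i\le n,\qquad e_0=e_n=0 .$$

Write $\tau=t_1+\dots+t_n$. Adding all other rows to the last one shows that $|\det[U^0|T]|=|\tau|$. So, up to an additive constant that we drop,

$$g(T)=\sum_{i=1}^n\phi_i(t_i)-\log|\tau|,\qquad \phi_i(t)=I(tC;\ u_i^0\cdot Z+tC)\ge0 .$$

*Step 1: bounds on $\phi_i$.* Each $u_i^0\cdot Z$ has the law of $Z_1$ or of $Z_1+Z_2$. Distinct translates of a probability law are distinct, so $\phi_i(\pm1)>0$. Hence

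$$\phi_i(\pm1)\ge\eta_0>0,\tag{6}$$

with $\eta_0$ independent of $i$ and $n$.

Put $K(x)=\mathbb E\psi(Z_1+x)-\mathbb E\psi(Z_1)$. Data processing and the nonnegativity of relative entropy give

$$\phi_i(t)\le H(Z_1+tC)-H(Z_1)\le\mathbb EK(tC).$$

Since $\psi''\le4$ and $\mathbb E\psi'(Z_1)=0$, we have $K(x)\le2x^2$. Since $1+(z+x)^2\le2(1+z^2)(1+x^2)$, we also have $K(x)\le2\log\big(2(1+x^2)\big)$. Using the first bound for $|x|\le1$ and the second for $|x|\geq1$ gives $K(x)\le4\log(1+x^2)$. Therefore, for $t>0$,

$$\frac{\phi_i(t)}t\le\int_0^\infty\frac8{1+y^2}\cdot\frac yt\,\mathbb P\Big(|C|>\frac yt\Big)\,dy.\tag{7}$$

The right side does not depend on $i$ or $n$. It tends to $0$ as $t\downarrow0$, by the tail assumption and dominated convergence.

*Step 2: the minimizers are interior.* Increase $r$ so that $r\ge2$ and $\log\frac r{r-1}<\eta_0$. Let

$$\mathcal K=\{T\in[-1,1]^n:\ \tau\ge1\}.$$

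At $t_1=\dots=t_n=2r/n$, estimate (7) gives $g=o(1)-\log(2r)$ as $n\to\infty$. For large $n$ this is less than $-\log r$. Since $g\ge-\log\tau$, every minimizer on $\mathcal K$ has $\tau>r$.

Suppose that a minimizer has $|t_i|=1$. Replacing $t_i$ by $0$ keeps it in $\mathcal K$. By (6), this changes $g$ by at most

$$-\eta_0+\log\frac\tau{\tau-1}<0,$$

a contradiction. So the compact set $\mathcal K^*$ lies in the open set where $\tau>r$ and all $|t_i|<1$.

Lemma 4, with $\varepsilon$ small, now gives a local solution for $X=Z+RL$ with $\tau>r$, all $|t_i|<1$ and all $u_i\ne0$. More than $r$ of the $t_i$ are nonzero, and no output is a multiple of $C$. The coordinates of $X$ are i.i.d., with a smooth bounded density and finite variance. $\square$

The Corollary follows at once. Stable and Student laws are regular. They are of Cauchy type when the index, or the number of degrees of freedom, is at most one. Otherwise they have a finite mean, and hence tails $o(1/x)$.

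**Proof of Theorem 1.** Let $W$ be a local solution. By Theorem 3(a), it extracts every source of Cauchy type. After permuting rows and columns, $W$ is therefore block diagonal. One block is a diagonal matrix acting on those sources. The other, $W'$, acts on the vector $S'$ of remaining sources. For every matrix of this form, $I(WS)=I(W'S')$. So $W'$ is a local solution for $S'$.

After standardizing the Gaussian sources, we can apply Theorem 2(a) to $S'$ with $k=0$ or $k=1$. If $k=0$, the rows of $W'$ are mutually orthogonal and the outputs are independent.

If $k=1$ and $X$ is the remaining non-Gaussian source, every output with $u_i\ne0$ is non-Gaussian. By Theorem 2(a) and invertibility, there is exactly one such index $i$. The other $m$ vectors $t_j$ are nonzero, mutually orthogonal, and orthogonal to $t_i$. They span $\mathbb R^m$, so $t_i=0$. Thus $X$ is extracted and all outputs are independent. $\square$

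## 5. Discussion

The two kinds of source behave differently for a simple reason. A Gaussian source makes the entropy concave in the squared coefficients. To exploit this, we keep the determinant fixed by preserving a symmetric $k\times k$ matrix, which imposes $k(k+1)/2$ constraints. A source of Cauchy type makes the entropy concave in its coefficient itself, on each side of zero. The determinant is linear in that source's column, so only one constraint is needed, however many other sources are present.

Our proof of the two-source case does not rely on [12]. The argument there takes $t^2\mathcal F(X+tN)$ to be monotone in $t>0$, where $\mathcal F$ is Fisher information, and this can fail. If $X$ is a random sign, the function is less than $1$ and tends to $1$ at both $0$ and $\infty$. It remains non-monotone after a small Gaussian smoothing of $X$. Theorem 1 shows that the conclusion of [12] is nevertheless correct for sources of finite entropy.

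Two questions remain open here. First, Cauchy type is sufficient for extraction in all mixtures, and tails $o(1/x)$ rule it out, but we have not characterized the laws with this property. Second, the construction in Theorem 3(b) uses many sources. It does not decide whether the two-source theorem holds when the Gaussian source is replaced by a stable source of index $1<\alpha<2$.
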